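# A short proof of universal optimality for metric differential privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metric differential privacy requires nearby secrets to produce similar distributions of answers. Chatzikokolakis, Andrés, Bordenabe and Palamidessi showed that, for a uniformly sensitive query with answers on a finite, evenly spaced grid, the truncated geometric mechanism is optimal among private oblivious mechanisms, for every prior and every monotone loss function. Their theorem contains that of Ghosh, Roughgarden and Sundararajan for counting queries.

In this paper we give a short, self-contained proof. Given any private competitor, we write down a remap of the geometric mechanism whose guess, under a suitable coupling, always lies between the true answer and the competitor's guess. The argument needs only quantiles, two instances of the privacy inequality, and a max–min formula. It treats Bayesian and risk-averse consumers at once. We also derive the applications to sums under the Manhattan metric, and to percentiles and rounded averages under the Manhattan and Maximum metrics.

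## 1 Introduction

Differential privacy [1] protects the participants in a database by randomizing the answers to queries. Chatzikokolakis, Andrés, Bordenabe and Palamidessi [2] studied its extension to an arbitrary set of secrets, with a metric specifying how well any two of them may be told apart.

A consumer who receives a noisy answer turns it into a guess of the true one, using a *remap* suited to her prior and her loss function. Different consumers might be expected to prefer different kinds of noise. For counting queries and monotone losses, however, Ghosh, Roughgarden and Sundararajan [3] proved that geometric noise is best for all of them. Brenner and Nissim [4] showed that under standard differential privacy this *universal optimality* is essentially confined to counting queries.

The optimality theorem of [2, Theorem 10] shows that other metrics behave differently. If a query has answers in $\{0,q,\dots,kq\}$ and is *uniformly sensitive* for the metric on secrets, then the truncated geometric mechanism is universally optimal among oblivious mechanisms. We prove this theorem from the definitions, without using the result for counting queries.

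The idea is as follows. A consumer who knew the true answer $y$ could imitate any competitor exactly, by matching quantiles with the output of the geometric mechanism. This gives one rule $r_y$ for each $y$. Privacy of the competitor forces these rules to be nonincreasing in $y$. Consequently the single rule

$$r=\max_t\,\min(t,r_t),$$

which needs no knowledge of the true answer, lies between $y$ and $r_y$ for every $y$. It therefore does at least as well as the competitor.

**Related work** Theorem 6 of [2] shows that a uniformly sensitive query on a grid imposes the same constraints on a mechanism as a counting query. The difficulty of the optimality theorem thus lies in the counting case, for which several proofs are known.

The proof in [3] takes an optimal vertex of a linear program. It determines the pattern of tight constraints by exchange, perturbation and counting arguments, and then recognizes the vertex as a remap of the geometric mechanism. Gupte and Sundararajan [5] gave a simpler proof, which also covers risk-averse consumers. They characterize the remaps of the geometric mechanism by computing determinants, and use a structural lemma on optimal mechanisms to verify the characterization.

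Closest in spirit to our proof is the work of Schmutte and Yoder [6], which treats a broad class of monotone decision problems. They analyze the polytope of private posteriors and prove a comparison theorem for a new order on information structures, related to Lehmann's order [7]. Further developments include a continuous version of the theorem [8] and a study of other metrics and losses [9].

Our argument needs no structure theory of optimal mechanisms, no characterization of remaps, and no analysis of posteriors, because it improves an arbitrary competitor directly. Its ingredients have precedents:

- Adding uniform noise to geometric noise is the Tulap construction, which Awan and Slavković [10] used to obtain optimal private tests.
- Step 2 of our proof is a form of the quantile description of private tests by Awan and Vadhan [11, Corollary 4.3]. Awan and Ramasethu [12] use related tools to prove stochastic dominance among additive noise distributions.
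- Comparing experiments by quantile matching is due to Lehmann [7], who builds on the monotone decision problems of Karlin and Rubin [13]. Replacing a decreasing family of actions by a single better action also belongs to that theory; see Quah and Strulovici [14].

What we add is the combination of these ideas into a direct proof. None of the cited results is assumed.

**Contribution**

- We construct an explicit remap of the truncated geometric mechanism that is at least as good as a given private mechanism on the same grid, simultaneously for every true answer and every monotone loss (Theorem 1).
- We deduce the optimality theorem of [2], for Bayesian and risk-averse consumers (Theorem 2).
- We check its hypothesis for the sum, percentile and rounded average queries using a single path of databases (Proposition 1).

**Plan of the paper** Section 2 fixes the definitions. Section 3 contains the whole proof of the optimality theorem. Section 4 applies it to databases, and Section 5 concludes.

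## 2 Preliminaries

**Mechanisms and metrics** We use the notation of [2]. A *mechanism* is a map $K:\mathcal X\to\mathcal P(\mathcal Z)$, where $\mathcal P(\mathcal Z)$ is the set of probability measures on a measurable space $\mathcal Z$. Let $d_{\mathcal X}$ be a metric on $\mathcal X$, possibly taking the value $\infty$. Then $K$ is *$d_{\mathcal X}$-private* if

$$K(x)(A)\le e^{d_{\mathcal X}(x,x')}K(x')(A)$$

for all events $A$ and all $x,x'$ at finite distance. A mechanism of the form $H\circ f$, for a query $f:\mathcal X\to\mathcal Y$ and a mechanism $H$ on $\mathcal Y$, is *oblivious*. We write $\mathcal H_f(d_{\mathcal X})$ for the class of all $H$, with any output space, such that $H\circ f$ is $d_{\mathcal X}$-private.

**Queries** The set of answers is $\mathcal Y=q[0..k]=\{0,q,\dots,kq\}$ with the usual distance, where $q>0$ and $k\ge1$. (With a single answer there is nothing to prove.)

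**Definition 1 ([2]).** Let $\Delta>0$. A query $f$ is *$\Delta$-sensitive* if $|f(x)-f(x')|\le\Delta d_{\mathcal X}(x,x')$ for all $x,x'$. A pair of answers $y,y'$ is *$\Delta$-expansive* if equality holds for some $x\in f^{-1}(y)$ and $x'\in f^{-1}(y')$. A $\Delta$-sensitive query is *uniformly $\Delta$-sensitive* if any two answers $y,y'$ are joined by a chain of $\Delta$-expansive steps of total length $|y-y'|$.

**The truncated geometric mechanism** For $\epsilon>0$, put $\alpha=e^{-\epsilon q}$. The mechanism $TG_\epsilon:\mathcal Y\to\mathcal P(\mathcal Y)$ is given by

$$TG_\epsilon(y)(z)=\lambda(z)\,e^{-\epsilon|y-z|},$$

where $\lambda(z)=\frac1{1+\alpha}$ for $z\in\{0,kq\}$ and $\lambda(z)=\frac{1-\alpha}{1+\alpha}$ otherwise.

**Utility** Guesses belong to a closed set $\mathcal W$ with $\mathcal Y\subseteq\mathcal W\subseteq\mathbb R$. The usual choice is $\mathcal W=\mathcal Y$. A loss function $l:\mathcal Y\times\mathcal W\to\mathbb R$ is *monotone* if

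$$l(y,w)\le l(y,w')\quad\text{whenever } w \text{ lies between } y \text{ and } w',$$

endpoints included. This covers every loss that is nondecreasing in $|y-w|$ for each $y$. The expected loss of $M:\mathcal Y\to\mathcal P(\mathcal W)$ at $y$ is

$$L_y(M,l)=\int l(y,w)\,dM(y)(w)\ \in(-\infty,\infty].$$

A *remap* for $H:\mathcal Y\to\mathcal P(\mathcal Z)$ is a Markov kernel $R$ from $\mathcal Z$ to $\mathcal W$. It produces the mechanism $(R\circ H)(y)(A)=\int R(z)(A)\,dH(y)(z)$. For a prior $\pi$ on $\mathcal Y$, the utility of $H$ is

$$\mathcal U(H,\pi,l)=-\inf_R\sum_y\pi(y)\,L_y(R\circ H,l),$$

with $0\cdot\infty=0$. A prior on secrets enters through its image under $f$.

**Definition 2 ([2]).** A mechanism $H\in\mathcal H_f(d_{\mathcal X})$ is *$f$-$d_{\mathcal X}$-optimal* if it maximizes $\mathcal U(\cdot,\pi,l)$ over $\mathcal H_f(d_{\mathcal X})$ for every prior $\pi$ and every monotone loss $l$.

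## 3 Mechanisms of optimal utility

We first compare $TG_\epsilon$ with a mechanism that outputs guesses, and then bring in the query.

### 3.1 An explicit remap

**Theorem 1.** *Suppose that $M:\mathcal Y\to\mathcal P(\mathcal W)$ satisfies*

$$\alpha\,M(y)(A)\ \le\ M(y+q)(A)\ \le\ \alpha^{-1}M(y)(A)\tag{1}$$

*for all events $A$ and all consecutive answers $y,y+q$. Then there is a remap $R^*$ such that*

$$L_y(R^*\circ TG_\epsilon,l)\le L_y(M,l)$$

*for every $y\in\mathcal Y$ and every monotone loss $l$.*

*Proof.* Let $S_y$ be the output of $TG_\epsilon(y)$ plus an independent variable $\xi$, uniform on $(0,q)$. Its distribution function $G_y$ is a continuous increasing bijection from $(0,kq+q)$ to $(0,1)$. Replacing $y$ by $y+q$ multiplies $TG_\epsilon(y)(z)$ by $\alpha$ when $z\le y$, and by $\alpha^{-1}$ when $z\ge y+q$. Hence

$$\begin{aligned}G_{y+q}(s)&=\alpha\,G_y(s)&&\text{if } s\le y+q,\\ 1-G_{y+q}(s)&=\alpha^{-1}\,(1-G_y(s))&&\text{if } s\ge y+q.\end{aligned}\tag{2}$$

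*Step 1: one rule for each answer.* Let $F_y$ be the distribution function of $M(y)$. For $0<s<kq+q$, define the quantile

$$r_y(s)=\min\{w\in\mathbb R: F_y(w)\ge G_y(s)\}.$$

It belongs to the support of $M(y)$, hence to $\mathcal W$. We have $r_y(s)\le w$ exactly when $G_y(s)\le F_y(w)$. Since $G_y(S_y)$ is uniform on $(0,1)$, the variable $r_y(S_y)$ has law $M(y)$.

*Step 2: the rules are nonincreasing in $y$.* Let $w=r_y(s)$. If $s\le y+q$, then (1) and (2) give

$$F_{y+q}(w)\ \ge\ \alpha F_y(w)\ \ge\ \alpha G_y(s)\ =\ G_{y+q}(s).$$

If $s\ge y+q$, they give

$$1-F_{y+q}(w)\ \le\ \alpha^{-1}(1-F_y(w))\ \le\ \alpha^{-1}(1-G_y(s))\ =\ 1-G_{y+q}(s).$$

In both cases $F_{y+q}(w)\ge G_{y+q}(s)$, so $r_{y+q}(s)\le r_y(s)$.

*Step 3: one rule for all answers.* Define the nondecreasing, $\mathcal W$-valued function

$$r(s)=\max_{t\in\mathcal Y}\,\min\big(t,r_t(s)\big).$$

Fix $y$. The term with $t=y$ is $\min(y,r_y(s))$. Every term with $t\le y$ is at most $y$, and every term with $t\ge y$ is at most $r_t(s)\le r_y(s)$. Thus

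$$\min\big(y,r_y(s)\big)\ \le\ r(s)\ \le\ \max\big(y,r_y(s)\big).$$

Let $R^*$ send $z$ to $r(z+\xi)$. For every monotone $l$ we obtain

$$L_y(R^*\circ TG_\epsilon,l)=\mathbb E\,l\big(y,r(S_y)\big)\ \le\ \mathbb E\,l\big(y,r_y(S_y)\big)=L_y(M,l).\qquad\square$$

*Example 1.* Let $\mathcal Y=\mathcal W=\{0,1,2\}$ and $\alpha=\frac12$. Let $M$ report the true answer with probability $\frac12$, and each other answer with probability $\frac14$. The construction gives the following rules.

| $s$ | $(0,\frac34]$ | $(\frac34,\frac32]$ | $(\frac32,\frac94]$ | $(\frac94,3)$ |
|---|---|---|---|---|
| $r_0$ | 0 | 1 | 2 | 2 |
| $r_1$ | 0 | 1 | 1 | 2 |
| $r_2$ | 0 | 0 | 1 | 2 |
| $r$ | 0 | 1 | 1 | 2 |

At $y=0$ the distribution of the guess improves from $(\frac12,\frac14,\frac14)$ to $(\frac12,\frac38,\frac18)$. The case $y=2$ is symmetric, and at $y=1$ nothing changes.

### 3.2 Universal optimality

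We can now prove Theorem 10 of [2]. The statement printed there leaves out the factor $\epsilon$ in the metric. We restore it, in agreement with the corollaries drawn in that paper.

**Theorem 2 ([2]).** *Let $f:\mathcal X\to q[0..k]$ be uniformly $\Delta$-sensitive with respect to $d_{\mathcal X}$. Then $TG_\epsilon$ is $f$-$\epsilon\Delta d_{\mathcal X}$-optimal for every $\epsilon>0$.*

*Proof.* The triangle inequality gives $TG_\epsilon(y)(z)\le e^{\epsilon|y-y'|}\,TG_\epsilon(y')(z)$. Since $f$ is $\Delta$-sensitive, $TG_\epsilon\in\mathcal H_f(\epsilon\Delta d_{\mathcal X})$.

Now take any $H\in\mathcal H_f(\epsilon\Delta d_{\mathcal X})$ and any remap $R$. A chain in $q[0..k]$ from $y$ to $y+q$ of total length $q$ has exactly one nonzero step, from $y$ to $y+q$. Uniform sensitivity therefore provides secrets $x,x'$ with

$$f(x)=y,\qquad f(x')=y+q,\qquad \Delta d_{\mathcal X}(x,x')=q.$$

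Privacy at $x,x'$ says that $\alpha H(y)\le H(y+q)\le\alpha^{-1}H(y)$ as measures. Integrating $R(\cdot)(A)$ shows that $M=R\circ H$ satisfies (1). By Theorem 1, there is a remap $R^*$ with

$$L_y(R^*\circ TG_\epsilon,l)\le L_y(R\circ H,l)\quad\text{for all } y \text{ and all monotone } l.\tag{3}$$

Averaging over $\pi$ and taking the infimum over $R$ gives $\mathcal U(TG_\epsilon,\pi,l)\ge\mathcal U(H,\pi,l)$. $\square$

The theorem also holds if Bayesian consumers are restricted to deterministic remaps. Indeed, for given $\pi$ and $l$, some fixed value of $\xi$ does at least as well as the average over $\xi$.

A *risk-averse* consumer [5] knows that the answer lies in a set $B\subseteq\mathcal Y$, and minimizes $\max_{y\in B}L_y(R\circ H,l)$ over randomized remaps. Taking the maximum over $B$ in (3) proves that $TG_\epsilon$ is optimal for these consumers too.

## 4 Optimality in statistical databases

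As in [2], a database is a tuple of $n$ entries from $q[0..k]\cup\{\varnothing\}$, not all null. The null value $\varnothing$ is at distance $kq$ from every number. The Manhattan metric $d_1$ adds the distances between corresponding entries, and the Maximum metric $d_\infty$ takes the largest. The normalized Manhattan metric is $\widetilde d_1=d_1/(kq)$.

All queries ignore null entries. The query $\mathrm{sum}$ has range $q[0..nk]$. The query $p\text{-perc}$ returns an order statistic whose rank depends only on $p$ and the number of non-null entries. By $\mathrm{avg}$ we mean the average *rounded* to the nearest multiple of $q$, with ties rounded up. These last two queries have range $q[0..k]$.

**Proposition 1.** *The queries $\mathrm{sum}$, $\mathrm{avg}$ and $p\text{-perc}$ are uniformly $1$-sensitive with respect to $d_1$. The last two are also uniformly $1$-sensitive with respect to $d_\infty$.*

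*Proof.* Changing one entry changes the sum by at most the distance between the old and new entries. So $\mathrm{sum}$ is $1$-sensitive for $d_1$.

Let $f$ be one of the other two queries, and let $\delta=d_\infty(x,x')$, which is a multiple of $q$. If $x$ and $x'$ have different null positions, then $\delta=kq\ge|f(x)-f(x')|$. Otherwise the same bound holds because the formula defining $f$ is nondecreasing in each non-null entry, and increases by $\delta$ when all of them do. Thus $f$ is $1$-sensitive for $d_\infty$, and hence for $d_1\ge d_\infty$.

Now go from $\langle0,\dots,0\rangle$ to $\langle kq,\dots,kq\rangle$, raising one entry by $q$ at a time. Each step has length $q$ in both metrics. For each query, the answer moves from its least to its greatest value, by at most $q$ per step. Every pair $y,y+q$ therefore occurs at some step and is $1$-expansive. Consecutive grid points provide the chains required by Definition 1. $\square$

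Theorem 2 now gives the following, with the geometric mechanism taken on the range of the query.

**Corollary.** *Let $\epsilon>0$. If $f$ is the sum, a percentile or the rounded average, then $TG_\epsilon$ is $f$-$\epsilon d_1$-optimal and $TG_{\epsilon/(kq)}$ is $f$-$\epsilon\widetilde d_1$-optimal. For percentiles and the rounded average, $TG_\epsilon$ is also $f$-$\epsilon d_\infty$-optimal.*

Rounding is not made explicit in [2], but Proposition 1 fails without it when $n\ge2$. The exact average takes the values $0$ and $q/n$, whereas distinct databases are at distance at least $q$. If nulls are excluded, the exact average is $\mathrm{sum}/n$. It is then uniformly $\frac1n$-sensitive for $d_1$, and Theorem 2 applies on the grid $\frac qn[0..nk]$.

Finally, a counting query for a nontrivial property is uniformly $1$-sensitive for the Hamming metric, as one sees by giving the property to one individual at a time. So Theorem 2 also yields the theorem of [3].

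## 5 Conclusion

We have proved the optimality theorem of [2] by an explicit construction. Between consecutive answers, the geometric mechanism changes one of the two tails at each threshold by exactly the factor that privacy permits. This orders the quantile rules of any private competitor, and a max–min formula merges them into one remap. That remap is determined by the distributions of the competitor's guesses, so the prior and the monotone loss enter only in the final comparison.
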